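\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\re}{Re}

\title{Ordering Frontal Slices:\\ Konyagin's $\log\log n$ Rearrangement Bound Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an inconsistent t-product system of full column rank, cyclic frontal slice descent with a small learning rate converges to a periodic orbit. We determine how small this orbit can be made by reordering the $n$ frontal slices. For slices of fixed size $n_1\times n_2$ with $n_1\ge n_2+2$, and in the limit of vanishing learning rate, its normalized diameter under the best order is $\Theta(\log\log n)$ in the worst case. The lower bound comes from a theorem on Fourier series: there are real trigonometric polynomials of degree at most $n$, bounded by $1$, for which every ordering of the terms has a partial sum of size at least $c\log\log n$. This matches Konyagin's upper bound and gives the exact order of growth in the finite form of Ul'yanov's rearrangement problem. It also shows that Konyagin's condition $\omega(f,\delta)=o(1/\log\log(1/\delta))$ for a uniformly convergent rearrangement cannot be relaxed from $o$ to $O$.
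\end{abstract}

\section{Introduction}

Large tensors are often read one slice at a time, and a solver that works in this way must choose the order of the slices. We study this choice for the system
\begin{equation}\label{eq:sys}
\A*\X=\B,
\end{equation}
where $\A\in\mathbb R^{n_1\times n_2\times n}$, $\X\in\mathbb R^{n_2\times n_3\times n}$, $\B\in\mathbb R^{n_1\times n_3\times n}$, and $*$ is the t-product \cite{KM}.

Luo and Ma \cite{LM} introduced \emph{Frontal Slice Descent} (FSD), which uses one frontal slice of $\A$ per iteration, and compared cyclic, block and random schedules. For noisy systems whose slices are nearly orthogonal, they give a convergence horizon proportional to the learning rate, the norm of the noise and the largest norm of a slice. One would like a guarantee of this kind for all tensors, with $\|\A\|_{op}$ as the scale and a constant independent of $n$. It is natural to hope that a well-chosen order provides it.

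The obstacle is specific to frontal slices. They are the coefficients of a matrix polynomial, and $\|\A\|_{op}$ is the maximum of that polynomial over the roots of unity. Within a sweep, the iterate follows the partial sums of the polynomial in the chosen order. So we need to rearrange a bounded polynomial in such a way that its partial sums stay bounded. For scalar coefficients this is the finite form of a problem posed by Ul'yanov in 1964 \cite{Ul}. Konyagin \cite{K03} proved that a loss of $O(\log\log n)$ can always be achieved, and a recent preprint \cite{U26} implies that the loss is unbounded. We determine its order. Our main contributions are:
\begin{enumerate}
\item A lower bound of order $\log\log n$, valid for every ordering of suitable bounded polynomials (Theorem~\ref{thm:main}). Hence Konyagin's bound is sharp up to a constant factor (Corollary~\ref{cor:U}).
\item The matching endpoint for continuous functions: a modulus of continuity $O(1/\log\log(1/\delta))$ does not guarantee a uniformly convergent rearrangement (Corollary~\ref{cor:dini}).
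\item The worst-case diameter of the limit cycle of FSD under the best order, up to constants, for fixed $n_1\ge n_2+2$ and vanishing learning rate (Theorem~\ref{thm:fsd}). A random order that never reads $\A$ attains it.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:bg} reviews the t-product and earlier work. Section~\ref{sec:alg} describes the limit cycle of FSD and an algorithm for ordering the slices. Section~\ref{sec:conv} states the results and outlines the lower bound. Section~\ref{sec:end} lists open questions. The proofs of the theorems are in the appendices.

\section{Background}\label{sec:bg}

\paragraph{Notation.} We write $A_l$ for the $l$-th frontal slice of $\A$, and $\tilde\A_l$ for the tensor that keeps this slice and is zero elsewhere. An \emph{order} is a permutation $\pi$ of $\{1,\dots,n\}$. Its partial sums are $\cS_j=\sum_{l\le j}\tilde\A_{\pi(l)}$ for $0\le j\le n$. We put $e(x)=\exp(2\pi\ii x)$ and $\Z_n=\Z/n\Z$. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

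\subsection{The Tensor t-product}

\begin{definition}[\cite{KM}]
Let $\bcirc(\A)$ be the block circulant matrix whose first block column is $A_1,\dots,A_n$. The product $\A*\X$ is obtained by applying $\bcirc(\A)$ to the stacked frontal slices of $\X$. The transpose and the operator norm are defined by $\bcirc(\A^T)=\bcirc(\A)^T$ and $\|\A\|_{op}=\|\bcirc(\A)\|_2$.
\end{definition}

Rank and singular values of $\A$ refer to $\bcirc(\A)$. The discrete Fourier transform turns this matrix into the direct sum of the matrices $\hat A(z)=\sum_lA_lz^{l-1}$ with $z^n=1$. In particular,
\begin{equation}\label{eq:symbol}
\|\cS_j\|_{op}=\max_{z^n=1}\Big\|\sum_{l\le j}A_{\pi(l)}z^{\pi(l)-1}\Big\|_2 .
\end{equation}

\subsection{Related Works}

Row-slice methods for \eqref{eq:sys} were introduced in \cite{MM}, and frontal-slice methods in \cite{LM}. Limit cycles of incremental gradient methods are classical \cite{Luo91}. Choosing the data order so as to keep partial sums small is the idea behind \cite{GraB}.

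Ul'yanov \cite{Ul} asked whether the Fourier series of every continuous periodic function has a uniformly convergent rearrangement. For nonzero real polynomials $p=\sum_{l=1}^np_l$ with $p_l(x)=a_l\cos lx+b_l\sin lx$, define
\[
U(n)=\sup_p\ \min_\pi\ \max_{j\le n}\ \frac{\|p_{\pi(1)}+\dots+p_{\pi(j)}\|_\infty}{\|p\|_\infty}.
\]
By work of R\'ev\'esz \cite{Rev}, a positive answer is equivalent to the boundedness of $U(n)$. The natural order gives $U(n)=O(\log n)$. Konyagin \cite[Theorem 1]{K03} proved $U(n)=O(\log\log n)$. He also showed \cite{K08} that a uniformly convergent rearrangement exists whenever the modulus of continuity satisfies $\omega(f,\delta)=o(1/\log\log(1/\delta))$.

Ul'yanov's question was answered in the negative in December 2026 \cite{U26}, so $U(n)\to\infty$. That qualitative result is not claimed here, and our proof does not use it. To our knowledge, the order of growth of $U(n)$ was not known.

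Several ingredients of our proof come from earlier work. The logarithm arises from a version of the Olevskii--Bochkarev lower bound for Lebesgue functions of bounded orthonormal systems \cite{Ol,Bo}. Our first function is assembled from variants of the address function of Boolean analysis \cite{OD}, and we test it against Riesz products. The use of two objects that must share one order was suggested by Lewko's solution of Kolmogorov's rearrangement problem \cite{Lew}, which uses two copies of the trigonometric system. Our upper bound for tensors adapts Konyagin's method of hashing frequencies into polylogarithmically many classes.

\section{Frontal Slice Descent with a Chosen Order}\label{sec:alg}

Given an order $\pi$, let $i(t)=\pi((t\bmod n)+1)$. With $\X(t)=0$ for $t\le0$ and learning rate $\alpha>0$, cyclic FSD is
\begin{equation}\label{eq:fsd}
\R(t+1)=\B-\sum_{l=0}^{n-1}\tilde\A_{i(t-l)}*\X(t-l),\qquad
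\X(t+1)=\X(t)+\alpha\,\tilde\A_{i(t)}^T*\R(t+1).
\end{equation}
This is the form of the residual analyzed in \cite[Appendix C]{LM}. Updating it requires only the current slice.

\subsection{The Limit Cycle}

Let $\A$ have full column rank, let $\X_*$ be the least squares solution of \eqref{eq:sys}, and let $\R_*=\B-\A*\X_*$.

\begin{prop}\label{prop:cycle}
For all sufficiently small $\alpha>0$, depending on $\A$ and $\pi$, the iterates \eqref{eq:fsd} converge to an $n$-periodic orbit $\mathcal O_\alpha$. Its diameter in the Frobenius norm satisfies
\[
\lim_{\alpha\to0}\alpha^{-1}\operatorname{diam}\mathcal O_\alpha=\max_{0\le i<j\le n}\|(\cS_j-\cS_i)^T*\R_*\|_F .
\]
\end{prop}

\begin{proof}
A sweep acts on the list of the last $n$ iterates by an affine map, whose linear part $J(\alpha)$ is polynomial in $\alpha$. The map $J(0)$ replaces every entry by the latest one, so it is a projection onto constant lists. When $\B=0$, a sweep started from the constant list $\X$ ends at $\X-\alpha\A^T*\A*\X+O(\alpha^2)$. By first-order perturbation of a semisimple eigenvalue, each eigenvalue of $J(\alpha)$ is either $o(1)$ or $1-\alpha\sigma^2+o(\alpha)$, where $\sigma>0$ is a singular value of $\A$. For small $\alpha$ the sweep therefore has a globally attracting fixed point. This is a periodic orbit $\X_0,\X_1,\dots,\X_n=\X_0$.

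On this orbit the residual in \eqref{eq:fsd} is a constant $\R_\alpha$. Hence $\X_j-\X_0=\alpha\cS_j^T*\R_\alpha$, and $j=n$ gives $\A^T*\R_\alpha=0$. Also
\[
\R_\alpha=\B-\A*\X_0-\alpha\sum_{j=1}^n\tilde\A_{\pi(j)}*\cS_{j-1}^T*\R_\alpha .
\]
Projecting onto the kernel of $\A^T$ gives $\R_\alpha=\R_*+O(\alpha\|\R_\alpha\|_F)$, so $\R_\alpha\to\R_*$.
\end{proof}

\begin{definition}
For $n_1>n_2$, the \emph{width} of the order $\pi$ on $\A$ is
\[
W(\A,\pi)=\sup_{\B:\ \R_*\ne0}\ \lim_{\alpha\to0}\frac{\operatorname{diam}\mathcal O_\alpha}{\alpha\|\A\|_{op}\|\R_*\|_F}.
\]
\end{definition}

Since $\limsup_t\|\X(t)-\X_*\|_F\ge\frac12\operatorname{diam}\mathcal O_\alpha$, a lower bound on the width is also a lower bound on the convergence horizon.

\subsection{Choosing the Order}

Algorithm~\ref{alg:order} applies a random dilation to the slice indices and then shuffles them locally. It costs one sort and does not read the tensor.

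\begin{algorithm}[h]
\caption{Dilated order with local shuffling.}\label{alg:order}
\begin{algorithmic}
\State \textbf{Input:} dimensions $n$ and $n_2$
\State $p=\lceil n_2^2\log^4n\rceil$
\If{$p\ge n$} \Return the natural order \EndIf
\State Draw $h$ uniformly from the units of $\Z_n$
\State Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1/p]$
\State $\tau_l=$ the fractional part of $h(l-1)/n+u_l$
\State \Return the slices sorted by increasing $\tau_l$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

In this section $c,C>0$ are absolute constants, and $n$ exceeds an absolute constant. Theorem~\ref{thm:upper} is the guarantee for Algorithm~\ref{alg:order}. Theorem~\ref{thm:main}, the main result, shows that its dependence on $n$ cannot be improved.

\begin{thm}\label{thm:upper}
For every $\A\in\mathbb R^{n_1\times n_2\times n}$, with probability at least $1/2$ the order returned by Algorithm~\ref{alg:order} satisfies
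$\max_j\|\cS_j\|_{op}\le C\log(n_2\log n)\,\|\A\|_{op}$.
\end{thm}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\begin{thm}[Lower bound for every order]\label{thm:main}
There are polynomials $a(z)=\sum_{l=1}^na_lz^l$ and $b(z)=\sum_{l=1}^nb_lz^l$ with real coefficients, both bounded by $1$ on the unit circle, such that every order $\pi$ satisfies
\[
\max_{j\le n}\ \max_{|z|=1}\ \max\Big\{\Big|\sum_{l\le j}a_{\pi(l)}z^{\pi(l)}\Big|,\ \Big|\sum_{l\le j}b_{\pi(l)}z^{\pi(l)}\Big|\Big\}\ \ge\ c\log\log n .
\]
\end{thm}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The two coefficient sequences can be used as two tubes of a real tensor.

\begin{thm}[Optimal width of cyclic FSD]\label{thm:fsd}
Let $n_1\ge n_2+2$. Every $\A\in\mathbb R^{n_1\times n_2\times n}$ of full column rank has an order with $W(\A,\pi)\le C\log(n_2\log n)$. Conversely, some $\A$ of this size, with all singular values in $[1,\sqrt3]$, has $W(\A,\pi)\ge c\log\log n$ for every order. Thus, for fixed $n_1\ge n_2+2$,
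\[
\sup_\A\min_\pi W(\A,\pi)=\Theta(\log\log n).
\]
\end{thm}

They can also be used as the cosine and sine coefficients of a single real function.

\begin{cor}\label{cor:U}
$U(n)\ge c\log\log n$. Together with Konyagin's bound, $U(n)=\Theta(\log\log n)$.
\end{cor}

\begin{cor}\label{cor:dini}
There is a real continuous $2\pi$-periodic function $f$ with $\omega(f,\delta)=O(1/\log\log(1/\delta))$ as $\delta\to0$ whose Fourier series has no uniformly convergent rearrangement.
\end{cor}
\begin{proof}[Proof of Theorem~\ref{thm:fsd} and both corollaries] See Appendix~\ref{app:cons}. \end{proof}

The difficulty in Theorem~\ref{thm:main} is that the order is chosen after the polynomials. There are too many orders for a direct union bound, and discrepancy theory shows that a tailored choice can beat a random one \cite{Sp}. We remove this freedom with two random functions $f_1,f_2$ whose Fourier coefficients lie in the same sparse set. An initial segment of an order acts on both as a Fourier multiplier.
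\begin{enumerate}
\item The multipliers that keep $f_1$ bounded form a set of small metric entropy.
\item That set is small enough for a union bound over the randomness of $f_2$. It follows that a multiplier keeping both functions bounded has a very short approximate description.
\item Such descriptions are few enough for a union bound over the randomness of $f_1$. So the multiplier behaves as if it had been chosen before $f_1$.
\item An order chosen before $f_1$ incurs a logarithmic loss on the random arithmetic progressions from which $f_1$ is built.
\end{enumerate}
The argument is not circular, because the short descriptions are listed before either function is drawn. All accuracy parameters are polynomial in a single parameter $T$, and so is $\log n$. The loss $\log T$ in the last step is therefore of order $\log\log n$.

\begin{rem}
The upper bound in Theorem~\ref{thm:fsd} concerns the diameter of the limit cycle, and does not bound its distance from $\X_*$. The lower bound applies to both. The hard tensors do not satisfy the sufficient condition of \cite{LM}. Our constant $c$ is very small, so the lower bound is an asymptotic statement and we report no experiments.
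\end{rem}

\section{Conclusion and Future Works}\label{sec:end}

The best rearrangement of a bounded trigonometric polynomial loses a factor of order $\log\log n$ in the worst case. The same factor governs the limit cycle of FSD at small learning rates, for fixed $n_1\ge n_2+2$. In this worst-case sense, inspecting the tensor gains only a constant factor over Algorithm~\ref{alg:order}.

Two questions remain. Our proof needs two real coefficient sequences, so it does not cover a single real tube or a pure cosine polynomial. We also do not know the optimal width when $n_2$ grows faster than every power of $\log n$.

\appendix

\section{Notation Conventions}\label{app:not}

Appendix~\ref{app:main} uses the following parameters, where $T$ is a sufficiently large integer. The primes exist by the prime number theorem.
\begin{center}
\begin{tabular}{|l|l|}\hline
Definition & Notation\\\hline\hline
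Half-length of a progression & $L=T^3$\\\hline
Number of colors & $r=T^{10}$\\\hline
Number of tags & a prime $k\in[r^{40},2r^{40}]$\\\hline
Moduli, with $P=\exp(k^2)$ & distinct primes $p_s\in[P,2P]$, $s\in\Z_k$\\\hline
Base group & $G=\Z_k\times\prod_s\Z_{p_s}$\\\hline
Number of independent copies & a prime $N\in[|G|^2,2|G|^2]$\\\hline
Full group & $\Omega=G\times\Z_N$\\\hline
Bound on the size of the spectrum & $D=|\Omega|/P$\\\hline
\end{tabular}
\end{center}
The primes are distinct and odd, so $\Omega$ is cyclic of odd order. Moreover $\log|\Omega|\lesssim k^3\lesssim T^{1200}$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Normalize $\|\A\|_{op}=1$ and index the slices by $l\in\Z_n$, so that $\hat A(z)=\sum_lA_lz^l$. Then $\|A_l\|_2\le1$. By Parseval's identity, the weights $w_l=\|A_l\|_F^2$ sum to at most $n_2$. If $p\ge n$, the claim follows from \eqref{eq:symbol}, because the indicator of an interval in $\Z_n$ has Fourier coefficients of total modulus $O(\log n)$. Assume $p<n$ and put $\theta_l=hl/n\in\mathbb R/\Z$.

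For $l\ne l'$, the difference $\theta_l-\theta_{l'}$ is uniform over the reduced fractions with some denominator $q>1$ dividing $n$. At most $2q/p$ of these lie within $1/p$ of zero. Since Euler's function satisfies $q/\varphi(q)\lesssim\log n$,
\[
\E\sum_{l\ne l'}w_lw_{l'}\one\{\theta_l,\theta_{l'}\text{ are within }1/p\}\lesssim n_2^2\log n/p\le(\log n)^{-3}.
\]
With probability $1-o(1)$ the sum is at most $(\log n)^{-2}$. Fix such an $h$. Take any arc of length $1/p$ and remove its heaviest slice. The remaining weight is at most $1/\log n$, since its square is bounded by the sum above.

For $t\in[0,1]$ we have $\Pr(\tau_l\le t)=g_t(\theta_l)$, where $g_t$ is an average of translates of $\one_{[0,t]}$ over an arc of length $1/p$. For $v\ne0$, $|\hat g_t(v)|\lesssim\min\{1/|v|,p/v^2\}$. Hence, for $z^n=1$,
\[
\Big\|\E\sum_{\tau_l\le t}A_lz^l\Big\|_2=\Big\|\sum_{v\in\Z}\hat g_t(v)\hat A\big(z\,e(vh/n)\big)\Big\|_2\lesssim\log p .
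\]
The event $\tau_l\le t$ is deterministic unless $\theta_l$ lies in one of two arcs of length $1/p$. The heaviest slices of these arcs contribute at most $2$ to the deviation from the mean. The others have total weight at most $2/\log n$. By the bounded differences inequality, their contribution has Frobenius norm at most $4$, except with probability $n^{-9}$.

Take a union bound over $z$ and over $t\in n^{-4}\Z\cap[0,1]$. With probability at least $1-1/n$, no two $\tau_l$ are within $n^{-4}$ of each other. In that case every nonempty initial segment of the order corresponds to such a $t$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work on the group $\Omega$ of Appendix~\ref{app:not} and pass to the circle at the end. Lemma~\ref{lem:test} provides test functions. Lemmas~\ref{lem:log} and~\ref{lem:sparse} treat multipliers chosen independently of $f_1$. Lemmas~\ref{lem:f1}--\ref{lem:f2} reduce the general case to that one.

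\subsection{Setting and tools}

Write $\gamma=(\gamma_*;(\gamma_s)_{s\in\Z_k})$ for an element of $G$. We call $\gamma_*$ its \emph{tag} and the $\gamma_s$ its \emph{coordinates}. Points of $\Omega$ are $X=(x,\zeta)$ and frequencies are $\nu=(\gamma,\xi)$, with
\[
\chi_\gamma(x)=e\Big(\gamma_*x_*/k+\sum_s\gamma_sx_s/p_s\Big),\qquad \chi_\nu(X)=\chi_\gamma(x)e(\xi\zeta/N).
\]
Norms and inner products on $G$ and $\Omega$ use the uniform probability measure. Define
\[
\Gamma_s=\{\gamma:\gamma_*=s,\ \gamma_s=0\},\qquad\Gamma=\bigcup_s\Gamma_s,\qquad\Lambda=\Gamma\times\Z_N .
\]
Let $\Pi$ be the orthogonal projection onto functions with spectrum in $\Lambda$. Let $\mu$ be the law of $(\gamma,\xi)$ when $s$, then $\gamma\in\Gamma_s$, and $\xi$ are chosen uniformly. We use the same letter for its marginal on $\Gamma$. A frequency $\nu\in\Lambda$ with tag $s$ has $\mu(\nu)=1/(kN|\Gamma_s|)=p_s/|\Omega|$, so
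\[
1/D\le\mu(\nu)\le2/D,\qquad|\Lambda|\le D.
\]

A \emph{multiplier} is a function $m:\Lambda\to[0,1]$. It acts by $M_mf=\sum_{\nu\in\Lambda}m(\nu)\hat f(\nu)\chi_\nu$. Put $\kappa_m(\gamma,h)=\E_\xi\,m(\gamma,\xi)e(\xi h/N)$. For $\gamma\in\Gamma$ and $c\in\Z_N$,
\begin{equation}\label{eq:kernel}
M_m\big(\chi_\gamma(x)\one\{\zeta=c\}\big)=\kappa_m(\gamma,\zeta-c)\chi_\gamma(x),\qquad
\sum_h|\kappa_m(\gamma,h)|^2=\E_\xi\,m(\gamma,\xi)^2\le1 .
\end{equation}
Writing $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:stable}
\|M_mf-M_{m'}f\|_2^2\le\Big(D\sum_\nu|\hat f(\nu)|^4\Big)^{1/2}\|m-m'\|_\mu .
\end{equation}
The map $g^*(X)=\overline{g(-X)}$ conjugates Fourier coefficients, so $g+g^*$ has real coefficients.

A \emph{chain} is a sequence of multipliers $0=m_0\le m_1\le\dots\le m_T$ with
\[
\E_\mu(m_t-m_{t-1})\le2/T\quad\text{for all }t,\qquad\sum_t\E_\mu(m_t-m_{t-1})^2\ge1/3 .
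\]
A multiplier $m$ is \emph{sparse} if there are sets $H_s\subset\Z_N$ with $|H_s|\le r^4$ and
\begin{equation}\label{eq:sparse}
\E_{\gamma\sim\mu}\sum_{h\notin H_{\gamma_*}}|\kappa_m(\gamma,h)|^2\le T^{-4}.
\end{equation}

Fix $K$ with $1\le K\le\log T$. No implied constant depends on $K$. Let $\dist(g)$ be the $L^2$ distance from $g$ to the convex set of functions with spectrum in $\Lambda$ and supremum norm at most $K$.

Besides the Berry--Esseen and bounded differences inequalities, we use three standard results.
\begin{itemize}
\item[(T)] Let $\Psi\ge0$ be a convex $\ell$-Lipschitz function on a direct sum of Euclidean spaces, evaluated at independent vectors from their unit balls. Talagrand's convex distance inequality \cite[Theorem 4.1.1]{Tal} gives $\Pr(|\Psi-\operatorname{med}\Psi|\ge u)\le4\exp(-u^2/16\ell^2)$. Integration gives $(\E\Psi^2)^{1/2}\le\operatorname{med}\Psi+8\ell$. Therefore, if $u\ge\ell$ and $(\E\Psi^2)^{1/2}\ge10u$, then $\Pr(\Psi\le u)\le4\exp(-u^2/16\ell^2)$.
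\item[(C)] For independent random signs, $\E\sup_{v\in V}|\sum_i\pm v_i|$ does not increase if each coordinate is multiplied by a fixed number in $[-1,1]$. This is the contraction principle \cite[Theorem 4.4]{LT}.
\item[(S)] If $g$ is a standard Gaussian vector and $\E\sup_{v\in V}\langle g,v\rangle\le w$, then every $\rho$-separated subset of $V$ has at most $\exp(Cw^2/\rho^2)$ elements. This is Sudakov's inequality \cite[Theorem 3.18]{LT}.
\end{itemize}

Throughout, the $\varepsilon_\iota$ are independent and uniform on the unit circle. Given finitely many functions $\beta_\iota$ on $\Omega$ with $|\beta_\iota|\le1$, define
\[
Z_\theta=\prod_\iota\big(1+\re(e(\theta)\varepsilon_\iota\beta_\iota)\big),\qquad
F=2\int_0^1e(-\theta)Z_\theta\,d\theta=F'+F''.
\]
Here $F'=\sum_\iota\varepsilon_\iota\beta_\iota$, and $F''$ comes from the terms of the product that involve at least two indices.

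\begin{lem}\label{lem:test}
\emph{(a)} We have $\E\|F\|_1\le2$. If $g=\sum_\iota(\varepsilon_\iota u_\iota+\bar\varepsilon_\iota u_\iota^*)$, where the $u_\iota$ have spectrum in $\Lambda$, then
\[
\E\sum_\iota\re\langle u_\iota,\beta_\iota\rangle\le2K+(\E\|\Pi F\|_2^2)^{1/2}(\E\dist(g)^2)^{1/2}.
\]
The family $(u_\iota,\beta_\iota)$ may be random, provided that it is independent of $(\varepsilon_\iota)$.

\emph{(b)} Suppose that the $\beta_\iota$ are deterministic and that, for every $\zeta$,
\[
\sum_\iota\beta_\iota(x,\zeta)\overline{\beta_\iota(x',\zeta)}=\sum_{\gamma\in\Gamma}\lambda_\zeta(\gamma)\chi_\gamma(x-x'),
\]
where $0\le\lambda_\zeta\le r/|\Gamma_s|$ on $\Gamma_s$ and $\lambda_\zeta(\Gamma_s)\le\vartheta\le1$ for all $s$. Then $\E\|F'\|_2^2\le k\vartheta$ and $\E\|\Pi F''\|_2^2\le4(k\vartheta^2+1)$.
\end{lem}

\begin{proof}
(a) The first claim holds because $Z_\theta\ge0$ and $\E Z_\theta(X)=1$. Orthogonality of monomials in the $\varepsilon_\iota$ gives $\E\langle g,F\rangle=\E\sum_\iota\langle u_\iota,\beta_\iota\rangle$. Also $|\langle g,F\rangle|\le K\|F\|_1+\dist(g)\|\Pi F\|_2$. Take expectations and apply Cauchy--Schwarz.

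(b) First, $\E\|F'\|_2^2=\E_\zeta\lambda_\zeta(\Gamma)\le k\vartheta$. Let $Z''$ be the sum of the terms of $Z_0$ with at least two indices. Let $\Pi_s$ denote averaging over $x_s$, which projects onto the frequencies with $\gamma_s=0$. By rotation invariance of the $\varepsilon_\iota$,
\[
\E\|\Pi F''\|_2^2\le4\E\|\Pi Z''\|_2^2\le4\sum_s\E\|\Pi_sZ''\|_2^2 .
\]
Let $X'$ be obtained from $X$ by adding $y$ to $x_s$. Put $w_\iota=\frac12\re\beta_\iota(X)\overline{\beta_\iota(X')}$ and $w=\sum_\iota w_\iota$. Then
\[
\E Z''(X)Z''(X')=\prod_\iota(1+w_\iota)-1-w\le\exp(w)-1-w,\qquad
w=\tfrac12\sum_\gamma\lambda_\zeta(\gamma)\cos\frac{2\pi\gamma_sy}{p_s}.
\]
We have $|w|\le k/2$. The terms with $\gamma\in\Gamma_s$ give a constant in $[0,\vartheta/2]$. The image of the rest of $\lambda_\zeta$ under $\gamma\mapsto\gamma_s$ has total mass at most $k$ and atoms at most $kr/P$. By Parseval's identity, the rest of $w$ has mean square at most $k^2r/P$ over $y\in\Z_{p_s}$. Averaging over $X$ and $y$ gives
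\[
\E\|\Pi_sZ''\|_2^2\le\vartheta^2+\exp(k)\,k\sqrt{r/P}\le\vartheta^2+1/k.\qedhere
\]
\end{proof}

\subsection{Random progressions}

Choose $\delta\in G$ uniformly subject to $\delta_*\ne0$. Given $\delta$, choose $\gamma$ as follows. Its tag is uniform. For $|i|<L$ put $s_i=\gamma_*+i\delta_*$; these tags are distinct. Set $\gamma_{s_i}=-i\delta_{s_i}$, and choose the other coordinates independently and uniformly. Then $\gamma+i\delta\in\Gamma_{s_i}$ for all $|i|<L$, and each of these points has law $\mu$. We call $(\gamma,\delta)$ a \emph{random progression} and say that it \emph{uses} the tags $s_i$.

Let $\omega_i=1-|i|/L$. Sums over $i$ range over $|i|<L$. Note that $2L/3\le\sum\omega_i^2\le L$ and $\sum\omega_i^4\ge L/16$. For a multiplier $m$ and a progression $(\gamma,\delta)$, define
\[
Y_m(\theta,h)=\frac1L\sum_i\omega_i^2\kappa_m(\gamma+i\delta,h)e(i\theta),\qquad
Q(m)=L\sum_h\int_0^1\min\{|Y_m|,T|Y_m|^2\}\,d\theta .
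\]
Then $|Y_m|\le1$, and by \eqref{eq:kernel},
\begin{equation}\label{eq:parseval}
L\sum_h\int_0^1|Y_m|^2d\theta=\frac1L\sum_i\omega_i^4\,\E_\xi\,m(\gamma+i\delta,\xi)^2\le1 .
\end{equation}

\begin{lem}\label{lem:log}
There is an absolute constant $c_1\in(0,1)$ such that every chain satisfies $\max_t\E Q(m_t)\ge c_1\log T$.
\end{lem}

\begin{proof}
We first show that, for $\phi:\Gamma\to[0,1]$ and weights $a_i\in[0,1]$,
\begin{equation}\label{eq:var}
\operatorname{Var}\sum_ia_i\phi(\gamma+i\delta)\le3L\,\E_\mu\phi .
\end{equation}
Fix $i\ne i'$ and let $S=\{s_l:l\ne i,i'\}$. Given the tags and $(\delta_s)_{s\in S}$, the points $\gamma+i\delta$ and $\gamma+i'\delta$ are independent. Write the conditional means of $\phi$ at these points as $\bar\phi(s_i)+E$ and $\bar\phi(s_{i'})+E'$, where $\bar\phi(s)$ is the mean of $\phi$ on $\Gamma_s$. Both $E$ and $E'$ have mean zero given the tags.

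Expand the restriction of $\phi$ to $\Gamma_{s_i}$ in the characters of its free coordinates. Then $E$ consists of the nonconstant terms that involve only coordinates in $S$. Given $s_i$, any fixed free coordinate belongs to $S$ with probability at most $2L/(k-1)$. Hence $\E E^2\le\frac{2L}{k-1}\E_\mu\phi^2$, and the same holds for $E'$. The pair $(s_i,s_{i'})$ is uniform among distinct pairs, so $\bar\phi(s_i)$ and $\bar\phi(s_{i'})$ have nonpositive covariance. The covariance of the two values of $\phi$ is thus at most $\frac{2L}{k-1}\E_\mu\phi$. As $k>8L^2$, this proves \eqref{eq:var}.

Apply \eqref{eq:var} to each $\phi_t=\E_\xi(m_t-m_{t-1})$ and to $\sum_t\E_\xi(m_t-m_{t-1})^2$. By Chebyshev's inequality and a union bound, with probability $1-O(T^2/L)\ge1/2$ we have both
\[
\max_t\frac1L\sum_i\phi_t(\gamma+i\delta)\le\frac8T,\qquad
\frac1L\sum_i\omega_i^4\sum_t\E_\xi(m_t-m_{t-1})^2(\gamma+i\delta,\xi)\ge\frac1{100}.
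\]
Fix such a progression. Put $m_t=0$ for $t<0$ and $m_t=m_T$ for $t>T$, and write $Y_t=Y_{m_t}$. The increments of the chain are nonnegative, so the square of a sum of increments is at least the sum of their squares. Each increment lies in $l$ windows of length $l$. Hence \eqref{eq:parseval} gives
\[
\sum_{l=1}^T\frac1{l^2}\sum_{t=-T}^TL\sum_h\int_0^1|Y_{t+l}-Y_t|^2d\theta\ \ge\ \frac1{100}\sum_{l=1}^T\frac1l\ \ge\ \frac{\log T}{100}.
\]
On the other hand, $|Y_{t+l}-Y_t|\le\min\{8l/T,\,2\max(|Y_t|,|Y_{t+l}|)\}$. For $y\ge0$,
\[
\sum_{l\ge1}\min\{8/T,2y/l\}^2\lesssim T^{-1}\min\{y,Ty^2\}.
\]
Therefore $\log T\lesssim T^{-1}\sum_{t=-T}^{2T}Q(m_t)$ on an event of probability at least $1/2$. Take expectations.
\end{proof}

\subsection{The first function}

For $c\in\Z_N$ choose directions $\delta_c$ independently as above. For $\iota=(c,j)$ with $0\le j<L$, choose $\gamma_\iota$ so that $(\gamma_\iota,\delta_c)$ is a random progression, independently given the directions. Define
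\[
\varphi_\iota(x,\zeta)=\one\{\zeta=c\}\frac1L\sum_i\omega_ie(-ij/L)\chi_{\gamma_\iota+i\delta_c}(x),\qquad
g_1=\sum_\iota\varepsilon_\iota\varphi_\iota,\qquad f_1=g_1+g_1^* .
\]
If $\chi_{\delta_c}(x)=e(\theta)$, then $L|\varphi_\iota(x,c)|$ is the Fej\'er kernel $\sum_i\omega_ie(i(\theta-j/L))$. Its average over $j$ is $1$. Hence $|g_1|\le1$ and $|f_1|\le2$. For a fixed multiplier $m$ put
\[
\Delta(m)=\big(\E\dist(M_mf_1)^2\big)^{1/2}.
\]
This number depends on the law of $f_1$ and not on a realization.

\begin{lem}\label{lem:sparse}
Every sparse multiplier satisfies $\E Q(m)\le2K+T\Delta(m)+1$.
\end{lem}

\begin{proof}
Take sets $H_s$ as in \eqref{eq:sparse}. Let $H_\iota$ be the union of the $H_s$ over the tags used by progression $\iota$, so that $|H_\iota|\le2Lr^4$. Fix $\zeta$, and call $\iota=(c,j)$ \emph{active} if $\zeta-c\in H_\iota$. Activity depends only on tags. The progressions are identically distributed, so the number $n_\zeta$ of active indices has mean at most $2L^2r^4$. It is a sum over $c$ of independent variables in $[0,L]$, so $\E n_\zeta^2\lesssim L^4r^8$.

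Call $\zeta$ \emph{clean} if both of the following hold:
\begin{enumerate}
\item[(i)] No two active progressions use a common tag.
\item[(ii)] No signed sum of points taken from two or more active progressions, one point from each, has a zero coordinate.
\end{enumerate}
The expected number of active progressions using a given tag is at most $L\cdot2Lr^4\cdot2L/k$. By independence, pairs with different $c$ violate (i) with probability at most $k(4L^3r^4/k)^2$. Given one progression, another with the same $c$ shares a tag with it with probability at most $4L^2/k$. Such pairs therefore contribute at most $2L^2r^4\cdot L\cdot4L^2/k$.

Now condition on tags satisfying (i). There are at most $k$ active indices, and so at most $(4L)^k$ sums in (ii). For each sum and each $s$, some progression in the sum does not use $s$. Coordinate $s$ of the sum is therefore uniform. Altogether,
\[
\Pr(\zeta\text{ is not clean})\lesssim L^6r^8/k+k(4L)^k/P\lesssim r^{-30}.
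\]

For each $\iota=(c,j)$, form $Y_m$ from its progression and put $\sigma=Y_m\min\{1/|Y_m|,T\}$. Let $\hat\sigma(i,h)$ be its Fourier coefficients in $\theta$. Define
\[
\beta_\iota(x,\zeta)=\one\{\zeta\text{ clean},\ \iota\text{ active at }\zeta\}\sum_i\omega_i\hat\sigma(i,\zeta-c)e(-ij/L)\chi_{\gamma_\iota+i\delta_c}(x).
\]
Up to a unimodular factor the sum is a Fej\'er mean of $\sigma$, so $|\beta_\iota|\le1$. Every element of $\Gamma$ has a zero coordinate, and $\Pi$ acts separately for each $\zeta$. Thus (ii) gives $\Pi F''=0$. By \eqref{eq:parseval},
\[
\E\|\Pi F\|_2^2=\E\sum_\iota\|\beta_\iota\|_2^2\le L\,\E\sum_h\int_0^1|\sigma|^2d\theta\le T^2 .
\]

Let $u_\iota=M_m\varphi_\iota$. When the indicator in $\beta_\iota$ equals $1$, \eqref{eq:kernel} gives
\[
\E_x\,u_\iota(x,\zeta)\overline{\beta_\iota(x,\zeta)}=\int_0^1\min\{|Y_m|,T|Y_m|^2\}(\theta,\zeta-c)\,d\theta\in[0,1].
\]
Without the indicator, $\E\sum_\iota\langle u_\iota,\beta_\iota\rangle$ would equal $\E Q(m)$. Dropping the inactive terms loses at most
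\[
\frac TL\sum_i\E\sum_{h\notin H_{s_i}}|\kappa_m(\gamma+i\delta,h)|^2\le2T^{-3}.
\]
Dropping the $\zeta$ that are not clean then loses at most $(\E n_\zeta^2)^{1/2}\Pr(\zeta\text{ is not clean})^{1/2}\lesssim L^2r^{-11}$. The total loss is less than $1$. Apply Lemma~\ref{lem:test}(a) to $g=M_mf_1$.
\end{proof}

\begin{lem}\label{lem:f1}
Some realization of $f_1$ has both of the following properties.
\begin{enumerate}
\item[(a)] The set $\Lambda'=\{\nu:|\hat f_1(\nu)|\ge r^{-3}D^{-1/2}\}$ satisfies $\mu(\Lambda\setminus\Lambda')\lesssim r^{-3}$.
\item[(b)] Every sparse multiplier with $\|M_mf_1\|_\infty\le K$ satisfies $\Delta(m)\lesssim1/T$.
\end{enumerate}
\end{lem}

\begin{proof}
The functions $\Phi_c=g_1(\cdot,c)$ are independent, identically distributed and bounded by $1$. Their law is invariant under multiplication by unimodular constants. For $\nu\in\Lambda$,
\[
\hat f_1(\nu)=\frac2N\sum_c\re\big(e(-\xi c/N)\hat\Phi_c(\gamma)\big),\qquad
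\E\hat f_1(\nu)^2=\frac{2\mu(\nu)}L\sum_i\omega_i^2\in[\mu(\nu),2\mu(\nu)].
\]
Each summand is centered and at most $2/N\le2|G|^{-1/2}D^{-1/2}$ in modulus. So $\E\hat f_1(\nu)^4\lesssim D^{-2}$, and the Berry--Esseen inequality gives $\Pr(\nu\notin\Lambda')\lesssim r^{-3}$. By Markov's inequality, with probability at least $3/4$ both (a) and $D\sum_\nu\hat f_1(\nu)^4\lesssim1$ hold.

The sparse multipliers have a $3T^{-2}$-net $\mathcal N$ in $\|\cdot\|_\mu$ with
\[
\log|\mathcal N|\lesssim|G|r^4\log N\le N^{2/3}.
\]
To construct it, record the sets $H_s$ and the values $\kappa_m(\gamma,h)$ for $h\in H_{\gamma_*}$, rounded to accuracy $1/N$. Keep one multiplier for each record that occurs. This net does not depend on $f_1$.

For fixed $m'$, the function $\dist(M_{m'}f_1)$ is convex and $2N^{-1/2}$-Lipschitz in $(\Phi_c)_c\in L^2(G)^N$. Let $u=C_1/T$ with a large absolute constant $C_1$. Since $N/T^2$ is much larger than $N^{2/3}$, (T) and a union bound show that, with probability $1-o(1)$,
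\[
m'\in\mathcal N\ \text{ and }\ \dist(M_{m'}f_1)\le u\quad\Longrightarrow\quad\Delta(m')\le10u .
\]
Fix a realization with all these properties. Let $m$ be as in (b) and let $m'\in\mathcal N$ be within $3T^{-2}$ of it. By \eqref{eq:stable}, $\dist(M_{m'}f_1)\le\|M_{m'}f_1-M_mf_1\|_2\le u$. The variance formula above then gives $\Delta(m)\le\Delta(m')+\sqrt2\|m-m'\|_\mu\lesssim1/T$.
\end{proof}

Fix this realization, and let $\mathcal M$ be the set of all multipliers with $\|M_mf_1\|_\infty\le K$.

\begin{lem}\label{lem:net}
The set $\mathcal M$ has a $(1/r)$-net $\mathcal N'\subset\mathcal M$ in $\|\cdot\|_\mu$ with $\log|\mathcal N'|\lesssim D/r^4$.
\end{lem}

\begin{proof}
Take $\beta_\nu=k^{1/4}D^{-1/2}\chi_\nu$ for $\nu\in\Lambda$, with new variables $\varepsilon_\nu$. Lemma~\ref{lem:test}(b) applies with $\lambda_\zeta(\gamma)=\sqrt kN/D\le k^{-1/2}/|\Gamma_s|$ on $\Gamma_s$ and $\vartheta=k^{-1/2}$. For every $m\in\mathcal M$,
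\[
|\langle M_mf_1,F'\rangle|\le K\|F\|_1+K\|\Pi F''\|_2 .
\]
Therefore
\[
\E\sup_{m\in\mathcal M}\Big|\sum_\nu\bar\varepsilon_\nu m(\nu)\hat f_1(\nu)\Big|\lesssim Kk^{-1/4}\sqrt D .
\]
The coefficients $m(\nu)\hat f_1(\nu)$ are real. Taking real parts and averaging over $|\re\varepsilon_\nu|$ replaces the $\bar\varepsilon_\nu$ by random signs, at the cost of a constant. By (C) and the definition of $\Lambda'$,
\[
\E\sup_{m\in\mathcal M}\Big|\sum_{\nu\in\Lambda'}\pm m(\nu)\Big|\lesssim r^3Kk^{-1/4}D\le r^{-6}D .
\]
Now replace the signs by standard Gaussians $g_\nu$. By (C), the terms with $|g_\nu|\le r^3$ contribute $O(r^{-3}D)$. The other terms contribute at most $D\,\E|g|\one\{|g|>r^3\}\le r^{-3}D$.

Choose $\mathcal N'\subset\mathcal M$ maximal subject to the restrictions to $\Lambda'$ being $\sqrt D/(4r)$-separated in the Euclidean norm. By (S), $\log|\mathcal N'|\lesssim D/r^4$. By maximality, each $m\in\mathcal M$ has some $m'\in\mathcal N'$ with
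$\|m-m'\|_\mu^2\le1/(8r^2)+\mu(\Lambda\setminus\Lambda')\le r^{-2}$.
\end{proof}

\subsection{The second function}

Color $\Z_N$ with the colors $0,\dots,r-1$ so that, for each color class $I$, the function $a=\one_I-1/r$ satisfies
\begin{equation}\label{eq:color}
|\E_\zeta a(\zeta)|\le r^{-4},\qquad|\E_\zeta a(\zeta)a(\zeta+h)|\le r^{-4}\quad(h\ne0).
\end{equation}
A uniformly random coloring works, by bounded differences and a union bound. For $s\in\{0,\dots,k-1\}$, let $I_s$ be the class of color $s\bmod r$.

The indices are now $\iota=(s,c,y)$, where $c\in I_s$ and $y\in G$ has $y_*=y_s=0$. Define
\[
\psi_\iota(x,\zeta)=\one\{\zeta=c\}\,\E_{\gamma\in\Gamma_s}\chi_\gamma(x-y)
=e(sx_*/k)\,\one\{\zeta=c,\ x_{s'}=y_{s'}\text{ for all }s'\ne s\}.
\]
These functions are orthogonal, and $\|\psi_\iota\|_2^2=1/(N|\Gamma_s|)\le2k/D$. At most $2k/r$ of them are nonzero at any point. With new variables $\varepsilon_\iota$, put
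\[
g_2=\frac rk\sum_\iota\varepsilon_\iota\psi_\iota,\qquad f_2=g_2+g_2^*.
\]
Then $f_2$ has spectrum in $\Lambda$ and $|f_2|\le4$.

\begin{lem}\label{lem:f2}
For some realization of $f_2$, every $m\in\mathcal M$ with $\|M_mf_2\|_\infty\le K$ is sparse.
\end{lem}

\begin{proof}
First fix any multiplier $m$, and define
\[
q_s(h)=\E_{\gamma\in\Gamma_s}|\kappa_m(\gamma,h)|^2,\quad
H_s=\{h:q_s(h)>r^{-4}\},\quad q_s'=q_s\one_{\Z_N\setminus H_s},\quad
\eta(m)=\E_s\sum_hq'_s(h).
\]
Since $\sum_hq_s(h)\le1$, we have $|H_s|\le r^4$. The number $\eta(m)$ is the left side of \eqref{eq:sparse} for these sets.

Let $v_s(\zeta)=\sum_{c\in I_s}q_s'(\zeta-c)\in[0,1]$. By \eqref{eq:color},
\[
\E_\zeta\Big(v_s-\frac1r\sum_hq'_s(h)\Big)^2\le\sum_hq'_s(h)^2+r^{-4}\le2r^{-4}.
\]
So $v_s>2/r$ for at most a fraction $2r^{-2}$ of the $\zeta$. As $|I_s|\ge N/(2r)$,
\begin{equation}\label{eq:v}
\E_s\E_\zeta\,v_s\one\{v_s\le2/r\}\ge\frac{\eta(m)}{2r}-\frac2{r^2}.
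\end{equation}

For $\iota=(s,c,y)$ set $u_\iota=(r/k)M_m\psi_\iota$ and
\[
\beta_\iota=\tfrac12\sqrt r\,\one\{v_s(\zeta)\le2/r,\ \zeta-c\notin H_s\}\,M_m\psi_\iota .
\]
By \eqref{eq:kernel}, $M_m\psi_\iota=\E_{\gamma\in\Gamma_s}\kappa_m(\gamma,\zeta-c)\chi_\gamma(x-y)$. Its modulus is at most $q_s(\zeta-c)^{1/2}$, so $|\beta_\iota|\le1$. Summing over $y$ by orthogonality gives the identity in Lemma~\ref{lem:test}(b), with
\[
\lambda_\zeta(\gamma)=\frac{r\,\one\{v_s(\zeta)\le2/r\}}{4|\Gamma_s|}\sum_{c\in I_s:\ \zeta-c\notin H_s}|\kappa_m(\gamma,\zeta-c)|^2\qquad(\gamma\in\Gamma_s).
\]
The hypotheses hold with $\vartheta=1$, so $\E\|\Pi F\|_2^2\lesssim k$. The same computation and \eqref{eq:v} give
\[
\sum_\iota\langle u_\iota,\beta_\iota\rangle=\tfrac12r^{3/2}\,\E_s\E_\zeta\,v_s\one\{v_s\le2/r\}\ge\tfrac14\sqrt r\,\eta(m)-1 .
\]
By Lemma~\ref{lem:test}(a),
\begin{equation}\label{eq:flat}
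\sqrt r\,\eta(m)\lesssim K+\sqrt k\,\big(\E\dist(M_mf_2)^2\big)^{1/2}.
\end{equation}

We now choose the realization. Each $\hat g_2(\nu)$ is a linear combination of the $\varepsilon_\iota$ with variance at most $4r/(kD)$. So with probability at least $3/4$ we have $D\sum_\nu\hat f_2(\nu)^4\lesssim(r/k)^2$. On this event, \eqref{eq:stable} gives an absolute constant $C_2\ge1$ such that
\[
\|m-m'\|_\mu\le1/r\quad\Longrightarrow\quad\|M_mf_2-M_{m'}f_2\|_2\le u:=C_2k^{-1/2}.
\]
For fixed $m'$, the function $\dist(M_{m'}f_2)$ is convex and $\ell$-Lipschitz in $(\varepsilon_\iota)$, with $\ell=3r/\sqrt{kD}$. Thus $u^2/\ell^2\gtrsim D/r^2$, whereas $\log|\mathcal N'|\lesssim D/r^4$. The net $\mathcal N'$ was fixed before $f_2$ was drawn. By (T), a union bound and \eqref{eq:flat}, with probability $1-o(1)$,
\[
m'\in\mathcal N'\ \text{ and }\ \dist(M_{m'}f_2)\le u\quad\Longrightarrow\quad\eta(m')\lesssim K/\sqrt r\le T^{-5}\log T .
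\]
Fix a realization with both properties. Let $m\in\mathcal M$ satisfy $\|M_mf_2\|_\infty\le K$, and take $m'\in\mathcal N'$ within $1/r$ of it. Then $\dist(M_{m'}f_2)\le u$. With the sets $H_s$ belonging to $m'$, the left side of \eqref{eq:sparse} for $m$ is at most $(\sqrt{\eta(m')}+1/r)^2\le T^{-4}$.
\end{proof}

\subsection{Conclusion of the proof}

Take $K=\frac14c_1\log T$ and fix $f_1,f_2$ as above. We claim that every chain satisfies
\begin{equation}\label{eq:finite}
\max_t\max_{i=1,2}\|M_{m_t}f_i\|_\infty>K .
\end{equation}
Otherwise every $m_t$ is sparse by Lemma~\ref{lem:f2}, and $\Delta(m_t)\lesssim1/T$ by Lemma~\ref{lem:f1}. Lemma~\ref{lem:sparse} then gives $\E Q(m_t)\le\frac12c_1\log T+O(1)$ for all $t$. This contradicts Lemma~\ref{lem:log} when $T$ is large.

Let $n_0=|\Omega|$ and $n'=(n_0+1)/2$. Identify $\Omega$ with $\Z_{n_0}$, and label the characters so that $\chi_\nu(X)=e(\nu X/n_0)$. Given $\nu_0\in\Z_{n_0}$, define a weight by $w(\nu_0+l)=1-|l|/n'$ for $|l|<n'$. The average of $\E_\mu w^2$ over $\nu_0$ is at least $1/3$, so we may fix $\nu_0$ with $\E_\mu w^2\ge1/3$. For $i=1,2$ put
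\[
P_i(\theta)=\frac14\sum_{|l|<n'}w(\nu_0+l)\hat f_i(\nu_0+l)e(l\theta)
=\frac14\E_X\,f_i(X)e(-\nu_0X/n_0)\,\mathsf F(\theta-X/n_0),
\]
where $\mathsf F(\theta)=\sum_{|l|<n'}(1-|l|/n')e(l\theta)$. This Fej\'er kernel is nonnegative, and $\E_X\mathsf F(\theta-X/n_0)=1$. Hence $|P_i|\le1$. The coefficients of $P_i$ are real.

Take any order of the $n_0$ frequencies. The atoms of $\mu$ are smaller than $1/T$, so the order can be cut into $T$ consecutive blocks of $\mu$-measure at most $2/T$. On $\Lambda$, let $m_t$ equal $w$ on the first $t$ blocks and zero elsewhere. These multipliers form a chain, because $\sum_t\E_\mu(m_t-m_{t-1})^2=\E_\mu w^2$. At $\theta=X/n_0$, the corresponding partial sum of $P_i$ has modulus $\frac14|M_{m_t}f_i(X)|$. By \eqref{eq:finite}, some partial sum exceeds $K/4$.

Finally, given large $n$, take $T=\lfloor(\log n)^{1/1300}\rfloor$, so that $n_0\le n$ and $K\gtrsim\log\log n$. Define $a(e(\theta))=e(n'\theta)P_1(\theta)$ and $b(e(\theta))=e(n'\theta)P_2(\theta)$. Their frequencies lie in $\{1,\dots,n_0\}$, and every order of $\{1,\dots,n\}$ induces an order of this set. This proves Theorem~\ref{thm:main}. \qed

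\section{Proofs of Theorem~\ref{thm:fsd} and the Corollaries}\label{app:cons}

For a set $J$ of indices, write $a_J(z)=\sum_{l\in J}a_lz^l$, and define $b_J$ in the same way.

\begin{proof}[Proof of Theorem~\ref{thm:fsd}]
By Proposition~\ref{prop:cycle}, $W(\A,\pi)\le2\max_j\|\cS_j\|_{op}/\|\A\|_{op}$. The upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, first let $(n_1,n_2)=(3,1)$. Take $a,b$ from Theorem~\ref{thm:main} with degree bound $\lfloor n/10\rfloor$, and define $\A$ by
\[
\hat A(z)=(1,\ a(z),\ b(z))^T .
\]
This tensor is real, and its singular values lie in $[1,\sqrt3]$. For any order, some $\cS_j$ has symbol $(\epsilon,a_J,b_J)^T$, with $\epsilon\in\{0,1\}$, in which one of $a_J,b_J$ has maximum modulus $\gtrsim\log\log n$ on the circle. By symmetry, assume it is $a_J$. Bernstein's inequality shows that at least half of this maximum is attained at some $n$-th root of unity $z$.

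The vector $\rho=(-\overline{a(z)},1,0)^T$ is orthogonal to $\hat A(z)$ and has norm at most $\sqrt2$. Its inner product with the symbol of $\cS_j$ has modulus at least $|a_J(z)|-1$. So $\cS_j^T$ has norm $\gtrsim\log\log n$ on the complex kernel of $\A^T$. It has the same norm on the real kernel, because both tensors are real. Every element of that kernel is a least squares residual. Proposition~\ref{prop:cycle} now gives $W(\A,\pi)\gtrsim\log\log n$.

For general $n_1\ge n_2+2$, take the direct sum of this symbol with the identity matrix of size $n_2-1$, and append zero rows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:U}]
With $a,b$ from Theorem~\ref{thm:main} and $z=\exp(\ii x)$, let
\[
p^{(n)}(x)=\re\big[z^n(a(z)+\ii b(z))\big].
\]
This real polynomial has frequencies of modulus in $(n,2n]$ and is bounded by $2$. Let $V_n$ be a de la Vall\'ee Poussin kernel with $\|V_n\|_1\lesssim1$ whose Fourier coefficients equal $1$ on $[n,2n]$ and vanish outside $(n/2,3n)$.

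If $s_J$ is the sum of the terms of $p^{(n)}$ indexed by $n+J$, then $2V_n*s_J=z^nq(z)$ with $q=a_J+\ii b_J$. Since $a_J$ and $b_J$ have real coefficients,
\[
a_J(z)=\tfrac12\big(q(z)+\overline{q(\bar z)}\big),\qquad b_J(z)=\tfrac1{2\ii}\big(q(z)-\overline{q(\bar z)}\big).
\]
Therefore
\begin{equation}\label{eq:VP}
\max\{\|a_J\|_\infty,\|b_J\|_\infty\}\le2\|V_n*s_J\|_\infty\lesssim\|s_J\|_\infty .
\end{equation}
Theorem~\ref{thm:main} gives $U(2n)\gtrsim\log\log n$, and $U$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dini}]
Let $d_j=\lceil\exp\exp(2^j)\rceil$ and $f=\sum_{j\ge j_0}2^{-j}p^{(d_j)}$, where $j_0$ is large. By Bernstein's inequality,
\[
\omega(f,\delta)\lesssim\sum_j2^{-j}\min\{1,d_j\delta\}.
\]
The terms with $d_j\le\delta^{-1/2}$ contribute $O(\sqrt\delta)$. The others have $2^j\gtrsim\log\log(1/\delta)$. This gives the stated modulus of continuity.

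Let $s_1,s_2,\dots$ be the partial sums of any rearrangement of the Fourier series of $f$. Convolution with $V_{d_j}$ annihilates every block except the $j$-th. By Theorem~\ref{thm:main} and \eqref{eq:VP}, there are indices $t_j$ with
\[
\|V_{d_j}*s_{t_j}\|_\infty\gtrsim2^{-j}\log\log d_j\ge1 .
\]
The sum $s_{t_j}$ must contain a term of the $j$-th block, so $t_j\to\infty$. If the rearrangement converged uniformly, its limit would be $f$. We would then have
\[
\|V_{d_j}*s_{t_j}\|_\infty\lesssim\|s_{t_j}-f\|_\infty+2^{-j}\to0,
\]
which is a contradiction.
\end{proof}

\end{document}
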